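# Sharp Thresholds for Compressed Blind De-convolution of Filtered Bernoulli–Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Bernoulli–Gaussian spike train $u$ of known density $\theta$ drive an unknown filter $H$, and let the output be observed through about $Rn$ noisy random measurements. For which $\theta$ can both $u$ and $H$ be recovered? We find the exact threshold for circular convolution of prime length $n\to\infty$. We assume that the gain is at most one, that it is bounded below on a fraction $B$ of the frequencies, and that the frequency response has total variation $o(n)$. The last condition holds for every fixed stable filter and for every bounded ARMA filter of order $o(n)$. Under small noise, $u$ and $H$ can be recovered up to shift and sign, to any fixed mean-square accuracy, if $\theta<\min(R,B)$ and the measurements are random projections or randomly placed samples of a random convolution. For consecutive samples of a random convolution the condition is $\theta<RB$. If the gain is below the noise level at the remaining frequencies, the reverse strict inequalities make recovery impossible, even when $H$ and the spike locations are known. Our decoder is an exhaustive search.

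## 1 Introduction

A seismic trace is commonly modeled as a sparse reflectivity sequence convolved with an unknown wavelet, and the Bernoulli–Gaussian process is a standard model for the reflectivity [2]. Such spikes are not separated. The wavelet may be long and of mixed phase, and it usually passes only part of the spectrum.

Saligrama and Zhao [1] asked whether the output of an arbitrary unknown stable filter with a sparse input can be compressively sensed, and how few random samples determine the input and the filter. They gave a linear program that succeeds for autoregressive filters of constant order, well-separated spikes and noiseless measurements. They treated unknown zeros heuristically and left the noisy compressed problem open.

We determine the number of samples, including its constant, when the number of spikes $k\approx\theta n$ is proportional to $n$. Suppose the filter satisfies the assumptions in the abstract and passes a fraction $B>\theta$ of the frequencies. Then the critical numbers are as follows.

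| Measurements | Critical number |
|---|---|
| Random projections | $k$ |
| Random convolution, sampled at random times | $k$ |
| Random convolution, sampled at consecutive times | $k/B$ |

The lower bounds hold when the filter and the support are revealed. So, to leading order, ignorance of both costs no measurements, even if the order of the filter grows at any rate $o(n)$.

The table also addresses a question raised in [1], namely whether convolutions or projections are preferable. Their linear program favors consecutive samples of a convolution, because those samples inherit the recursion of the filter. In terms of information the comparison is reversed, by exactly the factor $1/B$.

### 1.1 Comparison with Earlier Work

For $H=I$ and random projections, the threshold $R=\theta$ is due to Wu and Verdú [3]. Jalali and Poor [4] and Gutman and Śpiewak [5] found the threshold for $\psi^*$-mixing sources. They reconstruct the output of a fixed source rather than factor it, and their mixing condition already excludes band-limited Gaussian processes. Geiger and Koch [6] identified bandwidth with information dimension for Gaussian processes. The standard guarantees for random convolutions [7, 8] lose logarithmic factors. We know of no earlier rigorous threshold for stable recovery from consecutive samples, even when $H=I$.

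Near-additive sample bounds for blind problems are known for disjoint pulses [9] and for random dictionaries [10]. Without compression, [11] requires a density that decreases with the filter length, and [12] requires an invertible filter and an initial approximation. For a known low-pass filter, classical super-resolution theory assumes separation or a uniform density bound [13, 14]. Bernoulli spikes satisfy neither.

Several of these works, including [1], give efficient algorithms. Ours takes exponential time. We also make no claim at the threshold itself, or for $k=o(n)$.

### 1.2 Our Approach

We fit the data by least squares over two finite codebooks, one of filters and one of statistically typical inputs. The analysis has three steps.

1. **The fitted output is accurate.** A random convolution barely detects errors that occupy few frequencies. We show that such errors are correspondingly unlikely, and the balance gives the threshold $RB$.
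2. **The fitted filter is accurate.** Two one-dimensional histograms determine the filter, with bounds that do not depend on its length. This builds on the classical use of non-Gaussianity in de-convolution [15].
3. **The fitted input is accurate.** A substantially wrong support misses a positive fraction of the dimensions spanned by the true one.

Steps 1 and 3 use a rank estimate for Fourier submatrices with arbitrary rows and random columns.

Section 2 describes the model, Section 3 states the algorithm and the two theorems, and Section 4 applies them to ARMA and general stable filters. Sections 5 and 6 prove the theorems, and Section 7 proves the rank estimate.

## 2 Problem Set-up

Signals are indexed by $\mathbb Z_n$ with $n$ prime, and $*$ is circular convolution. Fix $\theta\in(0,1)$. The support $S$ of $u$ contains each index independently with probability $\theta$, and the nonzero entries are independent $N(0,1)$. The output is $x=h*u$ with $h$ real.

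We write $H$ for the operator and for its frequency response $H(\omega)=\sum_t h_te^{-2\pi i\omega t/n}$. Put
$$V(h)=\sum_{\omega\in\mathbb Z_n}|H(\omega+1)-H(\omega)|,\qquad B_\delta(h)=\frac1n\#\{\omega:|H(\omega)|\ge\delta\}.$$
Let $\mathcal H(\nu)$ be the set of filters with $\max|H|\le1$ and $V(h)\le\nu n$.

We observe $G$ and $y=Gx+w$, where $G$ is independent of $u$. Fix $R\in(0,1]$ and let $m=\lceil Rn\rceil$.

### 2.1 Random Convolutions

Let $g$ have independent $N(0,1/n)$ entries, and let $Gx$ be the restriction of $g*x$ to a set $\Lambda$. We consider two choices.

- **(T)** $\Lambda=\{1,\dots,m\}$. This Toeplitz matrix is the circulant version used in [1] for non-causal filters.
- **(S)** $\Lambda$ contains each index independently with probability $R$.

### 2.2 Random Projections

- **(P)** $G$ is an $m\times n$ matrix with independent $N(0,1/n)$ entries.

For $B\in(0,1]$, define
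$$\theta^*=RB\quad\text{for (T)},\qquad \theta^*=\min(R,B)\quad\text{for (S) and (P)}.$$

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\hat v$ is the unitary DFT of $v$. The operators $D_A$ and $P_A$ project onto a set $A$ of times and of frequencies, respectively. We write $\operatorname{rank}_\lambda$ for the number of singular values that are at least $\lambda$, and $\tilde f(t)=f(-t)$. "With high probability" means with probability tending to one as $n\to\infty$ through primes, uniformly in the filter and the frequency sets involved.

## 3 A Least-Squares Algorithm for Unknown Filters

The algorithm uses a resolution $\rho\in(0,1)$, a tolerance $\varepsilon_0>0$, and a finite set $\Phi$ of 1-Lipschitz functions on $\mathbb R$.

Let $\mathcal F$ be a smallest subset of $\mathcal H(\nu)$ such that every $h\in\mathcal H(\nu)$ has some $h^\circ\in\mathcal F$ with $\max|H-H^\circ|\le\rho$. Let $\mu_f$ be the law of $\sum_tf_tu_t$, and let $\psi(a)=3\sqrt{a\log(e/a)}$. Call $v\in\mathbb R^n$ *typical* if it satisfies the following conditions.

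- **(T1)** Both $|\operatorname{supp}v|$ and $\|v\|^2$ are within $n^{2/3}$ of $\theta n$.
- **(T2)** For every nonempty $A\subset\mathbb Z_n$, both $\|D_Av\|$ and $\|P_Av\|$ are at most $\psi(|A|/n)\sqrt n$.
- **(T3)** For every $\phi\in\Phi$ and every $f\in\mathcal F\cup\{\tilde f_1*f_2:f_1,f_2\in\mathcal F\}$,
$$\Big|\frac1n\sum_t\phi\big((f*v)_t\big)-\int\phi\,d\mu_f\Big|\le\varepsilon_0 .$$

Let $\mathcal U$ be a smallest set of typical vectors such that every typical vector lies within $\rho\sqrt n$ of one of them.

**(1) Inputs:** $y$, $G$ and the codebooks $\mathcal F,\mathcal U$.

**(2) Fit:** choose $(h',u')\in\mathcal F\times\mathcal U$ minimizing $\|y-G(h'*u')\|$.

**(3) Reconstruction:** set $x'=h'*u'$.

We make two assumptions on the filter.

1. **Gain and variation:** $h\in\mathcal H(\nu)$.
2. **Pass band:** $B_\delta(h)\ge B$. The location of the band is unknown.

**Theorem 1.** *Fix one of the three schemes, numbers $R,B,\delta\in(0,1]$, a density $0<\theta<\theta^*$, and $\eta\in(0,1)$. There are $\sigma,\nu>0$, algorithm parameters and $n_0$, depending only on these, such that the following holds for every prime $n\ge n_0$ and every $h$ satisfying Assumptions 1 and 2. With probability at least $1-\eta$, for all $w$ with $\|w\|\le\sigma\sqrt n$, we have $\|x'-x\|^2\le\eta n$ and*
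$$\min_{\tau\in\mathbb Z_n,\ s=\pm1}\Big(\|s\,h'(\cdot+\tau)-h\|^2+\frac1n\|s\,u'(\cdot-\tau)-u\|^2\Big)\le\eta .$$

The tolerated noise level does not depend on $n$, on the length of the filter, or on the shape of its pass band.

*Remark 3.1.* The proof for (T) applies to every fixed set $\Lambda$ of $m$ times. By the next theorem, consecutive times are therefore a worst possible choice.

### 3.1 The Converse

**Theorem 2.** *Fix one of the three schemes, $R,B\in(0,1]$, a density $\theta^*<\theta<1$, and any $\sigma>0$. Let $w$ be independent $N(0,\sigma^2I)$ noise. There are $\nu>0$ and $n_0$ such that, for $n\ge n_0$ and every $h\in\mathcal H(\nu)$ with $B_\sigma(h)\le B$, every estimator $u'=u'(y,G,h,S)$ satisfies*
$$\frac1n\mathbb E\|u'-u\|^2\ge\frac{(\theta-\theta^*)^2}{11}.$$

*Remark 3.2.* The two theorems concern the same task. By Parseval's identity and Assumption 2, distinct signed shifts of $h$ are at distance at least $c\,\delta B^{3/2}$ for large prime $n$. Hence, for small $\eta$, someone who knows $h$ can read off the shift and sign in Theorem 1 from $h'$.

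## 4 Extensions

### 4.1 ARMA Models

Let $H=b/a$, where $a$ and $b$ are real polynomials of degree at most $p$, $a$ has no zero on the unit circle, and $|H|\le1$ there. The equation $\operatorname{Re}H=c$ says that the trigonometric polynomial $\operatorname{Re}(b\bar a)-c|a|^2$ vanishes. It therefore has at most $2p$ solutions, unless $\operatorname{Re}H$ is constant.

Integrating over $c\in[-1,1]$ bounds the variation of $\operatorname{Re}H$ by $4p$. The same holds for $\operatorname{Im}H$, so $V(h)\le8p$. Thus Assumption 1 holds for all such filters of order $p\le\nu n/8$, causal or not, with no stability margin and no phase condition.

### 4.2 Arbitrary Stable Filters

**Corollary 3.** *Let $h\in\ell_1(\mathbb Z)$ be real and nonzero, with gain at most one. Let $B$ be the normalized measure of the set where its frequency response is nonzero, and apply the model to the periodization of $h$. If $\theta<\theta^*$, then for every $\eta$ the conclusion of Theorem 1 holds for some $\sigma>0$ and all large primes. If $\theta>\theta^*$, the limiting mean-square error for $u$ is bounded below by a positive constant that does not depend on the Gaussian noise level $\sigma>0$.*

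*Proof.* The frequency response is uniformly continuous, so $V=o(n)$. The lower limit of $B_\delta$ is at least the measure of the open set $\{|H|>\delta\}$, which tends to $B$ as $\delta\to0$. The upper limit of $B_\sigma$ is at most the measure of the closed set $\{|H|\ge\sigma\}$, which is at most $B$. Apply the theorems with a bandwidth close to $B$. ∎

The positive half also holds for a window of the non-periodic convolution. That window differs from $x$ by a vector of expected squared norm $o(n)$, whose image under $G$ can be absorbed into $w$.

## 5 Proof of Theorem 1

We use the following estimate, which is proved in Section 7.

**Proposition 4.** *For every $\theta\in(0,1)$ and $\kappa>0$ there is $\lambda\in(0,1)$ such that, for every $E\subset\mathbb Z_n$ and a Bernoulli$(\theta)$ set $S$, with high probability*
$$\operatorname{rank}_\lambda(P_ED_S)\ge\min(\theta n,|E|)-\kappa n .$$

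In this section $E=-E$ is a set on which $|H|\ge\delta$, with $Bn\le|E|\le Bn+2$. Note that $\theta<\theta^*\le B$. For large $n$, typical vectors have norm at most $\sqrt n$.

### 5.1 The Codebooks

**Lemma 5.** *Given $\Phi,\varepsilon_0,\rho$, there is $\nu>0$ such that $u$ is typical with high probability and, for large $n$,*
$$|\mathcal F|\le e^n,\qquad|\mathcal U|\le2^n(3/\rho)^{\theta n+n^{2/3}}.$$

*Proof.* The bound on $|\mathcal U|$ is the volume bound for nets, applied to each support.

To bound $|\mathcal F|$, scan the frequencies in order. Begin a new arc whenever $H$ has moved by more than $\rho/4$ from its value at the start of the current arc. There are at most $1+4\nu n/\rho$ arcs. Record their starting points, and their starting values to within $\rho/4$. Filters with the same record differ by at most $\rho$ at every frequency. Counting records shows that $\limsup_n n^{-1}\log|\mathcal F|\to0$ as $\nu\to0$.

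Condition (T1) follows from Chebyshev's inequality.

For (T2), condition on $S$ and let $|A|=j$. Each norm is a 1-Lipschitz function of the Gaussian amplitudes, with mean at most $\sqrt j$. It exceeds its bound with probability at most $(j/en)^{2j}$. There are at most $(en/j)^j$ sets of size $j$, and $\sum_{j=1}^n(j/en)^j\to0$.

For (T3), each $f$ has gain at most one. So the empirical average is an $n^{-1/2}$-Lipschitz function of $u$, and its mean is $\int\phi\,d\mu_f$. Write $u_t=\xi_t1\{\zeta_t\le c\}$ with $\xi_t,\zeta_t$ independent standard Gaussians. Truncating $\xi_t$ and smoothing the indicator gives
$$u_t=\Psi(\xi_t,\zeta_t)+e_t,$$
where $\Psi$ is Lipschitz and the $e_t$ are i.i.d. sub-Gaussian with $\mathbb Ee_t^2\le\varepsilon_0^2/100$. Apply Gaussian concentration to the first part and Bernstein's inequality to $\|e\|^2$. Each constraint then fails with probability at most $4e^{-c_0n}$, where $c_0=c_0(\theta,\varepsilon_0)>0$. Choose $\nu$ so that $|\mathcal F|\le e^{\min(1,c_0/3)n}$, and take a union bound. ∎

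### 5.2 Recovering the Output

**Lemma 6.** *Let $\varepsilon\in(0,1)$ and $K>0$. There are $c,C>0$ and a high-probability event $\Omega$, none depending on $\rho$, with the following property. For $\rho\le\varepsilon/2$, large $n$, and each fixed $(f,u_1)\in\mathcal F\times\mathcal U$, the vector $v=x-f*u_1$ satisfies*
$$\mathbb P\big(\Omega,\ u\text{ typical},\ \|v\|>\varepsilon\sqrt n,\ \|Gv\|\le K\rho\sqrt n\big)\le C^n\rho^{(\theta+c)n}.$$

*Proof.* Below, $C$ may change from line to line but never depends on $\rho$. Given $u$ and $\Lambda$, the vector $Gv$ is Gaussian with some covariance $\Sigma$. Put $\Delta=\log\det(I+\Sigma/\rho^2)$. Markov's inequality applied to $\exp(-\|Gv\|^2/2\rho^2)$ gives
$$\mathbb P(\|Gv\|\le K\rho\sqrt n\mid u,\Lambda)\le e^{K^2n/2}e^{-\Delta/2}.\tag{1}$$

*Projections.* Here $\Sigma=(\|v\|^2/n)I_m$. When $\|v\|>\varepsilon\sqrt n$ we have $e^{-\Delta/2}\le(\rho/\varepsilon)^{Rn}$. This suffices because $R>\theta$.

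*Convolutions.* We use the following cover of $E$, defined for a rational $\alpha=J_0/J\in(0,1]$. Discard $O(1)$ frequencies, including $0$, so that at most $Bn$ remain and they split into $J$ symmetric cells of equal size. Arrange the cells cyclically, and let $E_1,\dots,E_J$ be the unions of $J_0$ consecutive cells. Then $\alpha Bn-O(1)\le|E_j|\le\alpha Bn$, and each remaining frequency lies in a fraction $\alpha$ of the $E_j$.

Put $L_\omega=1+|\hat v_\omega|^2/\rho^2$. We first show that there are $a>\theta/B$ and $b>0$ such that, for any $\kappa>0$, with high probability over $\Lambda$ and for all $\|v\|\le2\sqrt n$,
$$\Delta\ge b\sum_\omega\log L_\omega+a\sum_{\omega\in E}\log L_\omega-2\kappa n\log(1/\rho)-Cn.\tag{2}$$
The numbers $a$ and $b$ do not depend on $\kappa$.

Let $W$ be restriction to $\Lambda$. Then $\Sigma=WQW^T$, where $Q$ is circulant with eigenvalues $|\hat v_\omega|^2$. Jensen's inequality in an eigenbasis of $\Sigma$ gives
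$$\Delta\ge\operatorname{tr}\big(W\log(I+Q/\rho^2)W^T\big)=\frac{|\Lambda|}n\sum_\omega\log L_\omega,\tag{3}$$
since a circulant matrix has constant diagonal. For (T) we have $R>\theta/B$, so (2) follows by splitting $R=a+b$.

For (S) we may assume $R<1$, since otherwise the scheme is (T). Take the cover with $\theta/B<\alpha'<\min(1,R/B)$. Apply Proposition 4 to $\Lambda$. With high probability, for every $j$,
$$P_{E_j}W^TWP_{E_j}\succeq\lambda^2(P_{E_j}-\Pi_j),$$
where $\Pi_j\preceq P_{E_j}$ is a projection of rank at most $\kappa n/2$. Use $Q\succeq QP_{E_j}$ and eigenvalue interlacing. This shows that $\Delta$ is at least
$$\sum_{\omega\in E_j}\log\big(1+\lambda^2|\hat v_\omega|^2/\rho^2\big)$$
with the largest $\lfloor\kappa n/2\rfloor$ terms removed.

By concavity, the removed terms total at most $(\kappa n/2)\log(1+8/(\kappa\rho^2))$. Each discarded frequency has $\log L_\omega\le\log(1+4n/\rho^2)$. Averaging over $j$ therefore gives
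$$\Delta\ge\alpha'\sum_{\omega\in E}\log L_\omega-2\kappa n\log(1/\rho)-Cn .$$
Also $|\Lambda|\ge Rn/2$ with high probability. A convex combination with a small weight on (3) proves (2).

We now bound the two sums in (2). Suppose $u$ is typical and $\|v\|>\varepsilon\sqrt n$. The set $A=\{\omega:|\hat v_\omega|^2\ge\varepsilon^2/2\}$ carries energy at least $\varepsilon^2n/2$. By (T2), $\|P_Av\|\le2\psi(|A|/n)\sqrt n$. Hence $|A|\ge\gamma n$ for some $\gamma=\gamma(\varepsilon)>0$, and
$$\prod_\omega L_\omega^{-b/2}\le C^n\rho^{b\gamma n}.\tag{4}$$

Set $\kappa=b\gamma/4$ and $q=aB/\theta>1$. Take a new cover with $\theta-\kappa\le\alpha B\le\theta$. Since $a\ge q\alpha$,
$$\prod_{\omega\in E}L_\omega^{-a/2}\le\prod_{j=1}^J\Big(\prod_{\omega\in E_j}L_\omega^{-q/2}\Big)^{1/J}.\tag{5}$$
Let $\Omega$ be the intersection of the event for $\Lambda$ above with the events $\operatorname{rank}_\lambda(P_{E_j}D_S)\ge|E_j|-\kappa n$, decreasing $\lambda$ if needed. Condition on $S$ and $\Lambda$ in $\Omega$.

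The vector $P_{E_j}v$ is Gaussian in a real space of dimension $|E_j|$. All but $\kappa n$ of its covariance eigenvalues are at least $(\delta\lambda)^2$. After adding an independent $Z\sim N(0,\rho^2I)$, its density is at most $(\delta\lambda)^{-n}\rho^{-\kappa n}$.

Use the isometric complex coordinates $z_\omega=\sqrt2\,\hat v_\omega$ for $\omega\in E_j$ with $0<\omega<n/2$. The inner product over $E_j$ in (5) equals $\prod\chi(z_\omega)$, where
$$\chi(z)=(1+|z|^2/2\rho^2)^{-q}.$$
The function $\chi$ changes by a bounded factor over distance $\rho$, so $\chi(z)\le C\,\mathbb E\chi(z+Z_\omega)$. Moreover $\int_{\mathbb C}\chi=2\pi\rho^2/(q-1)$. Therefore
$$\mathbb E\Big[\prod_{\omega\in E_j}L_\omega^{-q/2}\,\Big|\,S\Big]\le C^n\rho^{|E_j|-\kappa n}.$$

Apply Hölder's inequality to (5), and combine the result with (1), (2) and (4). The total exponent of $\rho$ is at least $(\theta+b\gamma-3\kappa)n-O(1)$. So $c=b\gamma/5$ works. ∎

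### 5.3 Recovering the Filter

**Lemma 7.** *For every $\zeta>0$ there are a finite set $\Phi$ of 1-Lipschitz functions and $\varepsilon_0>0$, independent of $n$, with the following property. If $\|f\|,\|f'\|\le1$ and $|\int\phi\,d\mu_f-\int\phi\,d\mu_{f'}|\le3\varepsilon_0$ for all $\phi\in\Phi$, then*
$$\big|\|f\|^2-\|f'\|^2\big|\le\zeta,\qquad\big|\|f\|_\infty-\|f'\|_\infty\big|\le\zeta .$$

*Proof.* The cumulant of order $2r$ of $\mu_f$ is $c_{2r}\sum_tf_t^{2r}$, where $c_{2r}$ is the corresponding cumulant of $u_0$. In particular $c_2=\theta$.

The log-characteristic function of $u_0$ is $\log(1-\theta+\theta e^{-s^2/2})$. It is even, real-analytic, bounded and nonconstant on $\mathbb R$, so it is not a polynomial. Hence $c_{2r}\ne0$ for infinitely many $r$.

For $\|f\|\le1$ we have $\|f\|_\infty\le\|f\|_{2r}\le\|f\|_\infty^{1-1/r}$. So we can fix $r$ with $c_{2r}\ne0$ such that $\|f\|_{2r}-\|f\|_\infty\le\zeta/3$ for all such $f$.

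The laws $\mu_f$ are uniformly sub-Gaussian. Their moments of order at most $2r$ are therefore bounded, and are uniformly approximated by integrals of truncated powers. Let $\Phi$ consist of these truncated powers, rescaled to be 1-Lipschitz. Cumulants are polynomials in the moments. A high truncation level and a small $\varepsilon_0$ thus make $\|f\|^2$ and $\|f\|_{2r}$ as close as we wish to their counterparts for $f'$. ∎

### 5.4 Recovering the Spikes

**Lemma 8.** *For every $\eta>0$ there is $\varepsilon_1>0$ such that, with high probability, every $u''$ that satisfies (T1), (T2) and $\|P_E(u''-u)\|\le\varepsilon_1\sqrt n$ obeys $\|u''-u\|^2\le\eta n/2$.*

*Proof.* Fix $\zeta>0$. We first show that, if $\varepsilon_1$ is small, the support $S'$ of $u''$ satisfies $|S'\setminus S|<\zeta n$.

Choose $J$ with $\theta+(1-\theta)/J<B$. Assign each point outside $S$ to one of $A_1,\dots,A_J$, independently and uniformly. Each $S\cup A_j$ is a Bernoulli set of density below $B$. Put $c=\zeta/(2J)$. By Proposition 4, with high probability $P_E$ is bounded below by some $\lambda>0$ on a subspace of codimension at most $cn$ in each $\mathbb R^{S\cup A_j}$. The same then holds on every subset of those coordinates.

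Suppose $|S'\setminus S|\ge\zeta n$ and $|S'|\le\theta n+n^{2/3}$. Some $A_j$ contains at least $2cn$ points of $S'$, so
$$\operatorname{rank}_\lambda(P_ED_{S\cup S'})\ge|S|+cn .$$
Let $Q'$ be the projection onto $P_E\mathbb R^{S'}$, which has rank at most $|S'|$. Then $(I-Q')P_ED_S=(I-Q')P_ED_{S\cup S'}$ has at least $cn/2$ singular values of size at least $\lambda$. As in (1),
$$\mathbb P\big(\|(I-Q')P_Eu\|\le\varepsilon_1\sqrt n\mid S\big)\le e^{n/2}(\varepsilon_1/\lambda)^{cn/2}.$$
For small $\varepsilon_1$, a union bound over at most $2^n$ sets $S'$ proves the claim.

We turn to the amplitudes. Fix $\kappa>0$. By Proposition 4 there is $\lambda_0>0$ such that, with high probability, $P_E$ restricted to $\mathbb R^S$ has at most $\kappa n$ singular values below $\lambda_0$. Let $\Pi$ project onto the corresponding right singular vectors. It depends only on $S$, so $\|\Pi u\|^2\le2\kappa n$ with high probability.

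Put $v=u-u''$. By (T2), $\|D_{S^c}v\|\le\psi(\zeta)\sqrt n$. Hence
$$\|(I-\Pi)D_Sv\|\le\frac{\|P_ED_Sv\|}{\lambda_0}\le\frac{\varepsilon_1+\psi(\zeta)}{\lambda_0}\sqrt n .$$
By (T1), the energies of $u$ and $u''$ nearly agree. Thus
$$\|v\|^2=2\langle u,D_Sv\rangle+\|u''\|^2-\|u\|^2\le\Big(4\sqrt{2\kappa}+\frac{2(\varepsilon_1+\psi(\zeta))}{\lambda_0}+o(1)\Big)n .$$
Choose $\kappa$, then $\zeta$, then $\varepsilon_1$. ∎

### 5.5 Completion of the Proof

Choose the constants in the following order.

1. Take $\varepsilon_1$ from Lemma 8.
2. Take $\eta_1>0$ with $\eta_1^2\le\eta/2$ and $\sqrt{\eta_1}+2\psi(\eta_1)\le\delta\varepsilon_1/2$.
3. Take $\Phi$ and $\varepsilon_0$ from Lemma 7 with $\zeta=\eta_1^2/12$.
4. Put $\varepsilon=\min(\varepsilon_0/2,\ \delta\varepsilon_1/2,\ \sqrt\eta)$ and $K=\sqrt{8/\eta}+2$. Take $c,C$ from Lemma 6.
5. Take $\rho\le\min(\varepsilon,\eta_1)/2$ with $6eC\rho^c<1$, and put $\sigma=\rho$.
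6. Take $\nu$ from Lemma 5.

*The output.* When $u$ is typical, choose $(h^\circ,u^\circ)\in\mathcal F\times\mathcal U$ with $\max|H-H^\circ|\le\rho$ and $\|u-u^\circ\|\le\rho\sqrt n$. Then $x^\circ=h^\circ*u^\circ$ satisfies $\|x-x^\circ\|\le2\rho\sqrt n$.

This choice is independent of $G$, and $\mathbb E\|Gv\|^2\le\|v\|^2$ for every fixed $v$. So $\|G(x-x^\circ)\|\le(K-2)\rho\sqrt n$, except with probability $\eta/2$. Since $x'$ fits the data at least as well as $x^\circ$, we get $\|G(x'-x)\|\le K\rho\sqrt n$ for every admissible $w$.

Lemmas 5 and 6 and a union bound show that, with high probability, no codebook output farther than $\varepsilon\sqrt n$ from $x$ satisfies this inequality. Hence
$$\|x'-x\|\le\varepsilon\sqrt n,\qquad\|x'-x^\circ\|\le\varepsilon_0\sqrt n .$$

*The filter.* The empirical averages of any $\phi\in\Phi$ over $x'$ and over $x^\circ$ differ by at most $\varepsilon_0$. This remains true after both signals are convolved with $\tilde h^\circ$, whose gain is at most one. By (T3), Lemma 7 applies to the pairs $(h',h^\circ)$ and $(\tilde h^\circ*h',\ \tilde h^\circ*h^\circ)$. Since $\|\tilde h^\circ*h^\circ\|_\infty=\|h^\circ\|^2$, we obtain
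$$\|h'\|^2\le\|h^\circ\|^2+\zeta,\qquad\max_\tau|\langle h'(\cdot+\tau),h^\circ\rangle|\ge\|h^\circ\|^2-\zeta .$$
So some $h''=s\,h'(\cdot+\tau)$ satisfies $\|h''-h^\circ\|^2\le3\zeta=\eta_1^2/4$. It follows that $\|h''-h\|\le\eta_1$.

*The input.* Put $u''=s\,u'(\cdot-\tau)$. It satisfies (T1) and (T2), and $h''*u''=x'$. The difference $|H''-H|$ is at most $2$, and it exceeds $\sqrt{\eta_1}$ at no more than $\eta_1n$ frequencies. Therefore
$$\delta\|P_E(u''-u)\|\le\|x'-x\|+\|(h-h'')*u''\|\le\big(\varepsilon+\sqrt{\eta_1}+2\psi(\eta_1)\big)\sqrt n\le\delta\varepsilon_1\sqrt n .$$
Lemma 8 gives $\|u''-u\|^2\le\eta n/2$. The total failure probability is $\eta/2+o(1)$. ∎

## 6 Proof of Theorem 2

We decompose $GH=A_0+A_1$, with both parts independent of $u$, so that
$$\mathbb E\operatorname{rank}A_0\le\theta^*n+1+n\sqrt\nu\,\sigma^{-5/2},\qquad\mathbb E\|A_1\|_F^2\le9\sigma^2n.\tag{6}$$
For (P) and (S), take $A_0=GH$ if $R\le B$. Otherwise take $A_0=GHP_E$ with $E=\{|H|\ge\sigma\}$.

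For (T) we use Landau's trace argument [16]. Averaging over levels in $[\sigma,2\sigma]$, we find a level $s$ for which $E=\{|H|\ge s\}$ has at most $\nu n/\sigma$ boundary edges in the cycle $\mathbb Z_n$. Also $|E|\le Bn$.

Let $p(t)$, for $|t|<n/2$, be the convolution kernel of $P_E$. Parseval's identity gives
$$\sum_t|p(t)|^2\le1,\qquad\sum_t|p(t)|^2\,|1-e^{2\pi it/n}|^2\le\nu/\sigma .$$
Since $|1-e^{2\pi it/n}|\ge4|t|/n$, the Cauchy–Schwarz inequality yields $\sum_t|t|\,|p(t)|^2\le n\sqrt{\nu/\sigma}$.

Let $\lambda_i$ be the eigenvalues of $WP_EW^T$, where $W$ is restriction to the interval $\Lambda$. At most $|t|$ pairs at lag $t$ lead from $\Lambda$ to its complement. Hence
$$\sum_i\lambda_i\le Bm,\qquad\sum_i\lambda_i(1-\lambda_i)=\|D_\Lambda P_ED_{\Lambda^c}\|_F^2\le n\sqrt{\nu/\sigma}.$$
So at most $Bm+n\sqrt\nu\,\sigma^{-5/2}$ of the $\lambda_i$ exceed $\sigma^2$. Thus $WP_E$ is a matrix of at most that rank plus a matrix of norm at most $\sigma$.

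Let $C_g$ denote convolution by $g$. Convolutions commute, so
$$GH=(WP_EH+WP_{E^c}H)\,C_g .$$
Here $\|P_{E^c}H\|\le2\sigma$ and $\mathbb E\|C_g\|_F^2=n$. This proves (6).

Given $S$, $G$ and $y$, the amplitudes have covariance $X^{-1}$, where $X=I+\sigma^{-2}A^TA$ and $A$ is the restriction of $GH$ to $\mathbb R^S$. Choose $N=(|S|-\operatorname{rank}A_0)_+$ orthonormal vectors $e_i$ in $\mathbb R^S\cap\ker A_0$. Then
$$\operatorname{tr}X^{-1}\ge\sum_{i=1}^N\frac1{\langle Xe_i,e_i\rangle}\ge\frac{N^2}{n+\sigma^{-2}\|A_1\|_F^2}.$$
By Cauchy–Schwarz and (6), the expectation of the right side is at least $(\mathbb EN)^2/(10n)$. Finally, $\mathbb EN\ge(\theta-\theta^*-\sqrt\nu\,\sigma^{-5/2})n-1$. Take $\nu$ small and $n$ large. ∎

## 7 Proof of Proposition 4

Chebotarev's theorem gives the exact rank of $P_ED_S$, but no bound on singular values that is uniform in $n$ [17]. Related results for random sets appear in [18, 19]. We compare $E$ with a band that has many approximate periods, and analyze that band through influences. The use of symmetry, influences and a slightly enlarged code is inspired by the proofs that Reed–Muller codes achieve capacity [20, 21].

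### 7.1 Regularized Rank

Let $\Gamma$ be a finite abelian group and $S\subset\Gamma$ a Bernoulli$(\theta)$ set. For a set $A$ of characters, let $\mu(A)$ be its density and $P_A$ the projection onto its span. For $z>0$ put
$$K=P_AD_SP_A,\qquad r_z(A)=|\Gamma|^{-1}\,\mathbb E\operatorname{tr}K(K+z)^{-1}.$$
This quantity lies in $[0,1]$ and increases as $z$ decreases. By interlacing, changing one element of $A$ or of $S$ changes the trace by at most one. In particular,
$$|r_z(A)-r_z(A')|\le\mu(A\triangle A').\tag{7}$$

Let $C_S=z(K+z)^{-1}P_A$, and define
$$M_z(A,S)=C_S(0,0)=\max\{|f(0)|^2:\ P_Af=f,\ \|f\|^2+z^{-1}\|D_Sf\|^2\le1\}.$$
Adding a point $s\notin S$ subtracts $C_S\delta_s\delta_s^*C_S/(z+C_S(s,s))$ from $C_S$. We also have
$$\operatorname{tr}K(K+z)^{-1}=\operatorname{tr}(P_A-C_S)=z^{-1}\sum_{s\in S}C_S(s,s).$$
Translation invariance now gives
$$\mathbb EM_z(A,S)=\mu(A)-r_z(A),\qquad r_z(A)=\theta\,\mathbb E\frac{M_z(A,S\setminus0)}{z+M_z(A,S\setminus0)}.\tag{8}$$

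For a function $Y$ of $S$, let $\partial_sY=Y(S\cup s)-Y(S\setminus s)$, and call $I_s=\mathbb E|\partial_sY|$ the influence of $s$. For $Y=M_z(A,\cdot)$, the update formula and $\sum_s|C_S(0,s)|^2\le1$ give
$$\sum_sI_s\le\frac1{(1-\theta)z}.\tag{9}$$

We need Friedgut's junta theorem [22] in the following form.

**Lemma 9.** *Given $\theta,I,\varepsilon$, there is $c>0$ such that, if $0\le Y\le1$, $\sum_sI_s\le I$ and $J\supset\{s:I_s\ge c\}$, then $\mathbb E\,|Y-\mathbb E[Y\mid S\cap J]|\le\varepsilon$.*

*Proof.* Expand $Y$ in the $\theta$-biased Fourier basis. The terms of degree above $d$ have squared norm at most $I/d$. By hypercontractivity [23, Ch. 10], the part of a function of degree at most $d$ has $L^2$ norm at most $C_\theta^d$ times the function's $L^{4/3}$ norm. Apply this to $\partial_sY$. The low-degree terms that involve $s$ then have squared norm at most $C_\theta^{2d}I_s^{3/2}$. The total squared error is at most $I/d+C_\theta^{2d}I\sqrt c$. Choose $d$, then $c$. ∎

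### 7.2 Comparing Two Bands

Fourier coefficients of functions on the dual group are normalized as averages.

**Lemma 10.** *Given $\theta,z,\varepsilon$, there is $\gamma>0$, independent of $\Gamma$, such that $|r_z(A)-r_z(A')|\le\varepsilon$ whenever all Fourier coefficients of $F=1_A-1_{A'}$ have modulus at most $\gamma$.*

*Proof.* By polynomial approximation it suffices to compare the moments $|\Gamma|^{-1}\mathbb E\operatorname{tr}(P_AD_S)^j$ for bounded $j$.

Expand the trace and apply the moment–cumulant formula to the Bernoulli variables. The moment becomes a linear combination of terms indexed by partitions of the vertices of a directed $j$-cycle, with coefficients that depend only on $\theta$. Identifying the vertices in each block gives a connected directed multigraph.

By Fourier inversion, the term for this graph is the average of $\prod_e1_A(\omega_e)$ over all flows. A flow is an assignment of characters $\omega_e$ to the edges that is conserved at every vertex.

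Call two edges equivalent if every flow agrees on them. Since $1_A^2=1_A$, we may keep one factor from each class. Every cut is crossed equally often in both directions. So the graph has no bridge, and the two edges of any two-edge cut are equivalent.

Fix an edge $e$ and delete it. Give capacity two to the edges equivalent to $e$, and capacity one to the others. Every cut separating the ends of $e$ then has capacity at least two. By Menger's theorem there are two undirected cycles through $e$ that share only edges equivalent to $e$. If $e$ is a loop, use that loop twice.

Now replace the factors $1_A$ by $1_{A'}$ one at a time. To bound the change at $e$, add to the flow independent uniform characters $a$ and $b$ along the two cycles. This preserves the uniform law on flows. Every other retained factor depends on at most one of $a$ and $b$. So the change is an average of expressions
$$\mathbb E_{a,b}\,F(\omega_e+a+b)\,U_1(a)\,U_2(b),\qquad|U_1|,|U_2|\le1 .$$
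By Parseval's identity, each has modulus at most $\gamma$. ∎

### 7.3 A Band with Approximate Periods

Fix a small $\varepsilon>0$ and a positive function $\gamma(N)$, to be chosen at the end. Say that a partition of $\mathbb Z_n$ has *complexity $N$* if it is generated by at most $N$ nontrivial characters, with the range of each cut into at most $N$ equal arcs.

We use the energy increment behind arithmetic regularity [24]. Start from the trivial partition $\mathcal B_0$. Given $\mathcal B_i$ of complexity $N_i$, refine it as long as $1_E-\mathbb E[1_E\mid\mathcal B]$ has a Fourier coefficient larger than $\gamma(N_i)$. Adjoining that character, with arcs of length at most $\gamma(N_i)/2$, raises the mean square of the conditional expectation by at least $\gamma(N_i)^2/4$. So the refinement stops, at a partition $\mathcal B_{i+1}$ of bounded complexity.

For some $i\le\varepsilon^{-2}$, the mean square grows by at most $\varepsilon^2$ from $\mathcal B_i$ to $\mathcal B_{i+1}$. The two conditional expectations $\beta,\beta':\mathbb Z_n\to[0,1]\cap\mathbb Q$ then have the following properties.

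- The function $\beta$ has mean $\mu(E)$ and complexity $N\le N_0$, where $N_0$ depends only on $\varepsilon$ and $\gamma(\cdot)$.
- The mean of $|\beta-\beta'|$ is at most $\varepsilon$.
- All Fourier coefficients of $1_E-\beta'$ have modulus at most $\gamma(N)$.

Let $d$ be a common denominator of the values of $\beta$ and $\beta'$. Let $\ell\equiv1\pmod d$ be a prime, which we may take as large as we like for fixed $n$ and $E$. Let $U_1,\dots,U_d$ be the cosets of the subgroup $U$ of index $d$ in $\mathbb Z_\ell^\times$. On $\Gamma=\mathbb Z_n\times\mathbb Z_\ell$ define the band
$$A=\{(\omega,\xi):\ \xi\in U_i\text{ for some }i\le d\beta(\omega)\},$$
and define $A'$ from $\beta'$ in the same way.

By the Gauss sum bound, the Fourier coefficients of $1_{U_i}-1/d$ have modulus at most $\ell^{-1/2}$. So for large $\ell$ those of $1_{A'}-1_{E\times\mathbb Z_\ell}$ have modulus at most $2\gamma(N)$. Also
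$$\mu(A\triangle A')\le\varepsilon,\qquad|\mu(A)-\mu(E)|\le\varepsilon,\qquad r_z(E\times\mathbb Z_\ell)=r_z(E).\tag{10}$$
The last identity holds because the band $E\times\mathbb Z_\ell$ gives $\ell$ independent copies of the original problem.

The band $A$ has many approximate periods. For each $\varepsilon'>0$ and large $n$, a fraction at least $c(N,\varepsilon')>0$ of all $\alpha\in\mathbb Z_n$ satisfy
$$\mu\big(A\triangle(A+(\alpha,0))\big)\le\varepsilon'.\tag{11}$$
Indeed, by the pigeonhole principle a positive fraction of the $\alpha$ make all the generating characters close to $1$. Each such character is equidistributed, because $n$ is prime. So translation by such an $\alpha$ moves only a small fraction of the frequencies to a different cell.

### 7.4 The Rank of That Band

**Lemma 11.** *There is $z(N)>0$, depending only on $N,\varepsilon,\theta$, such that*
$$r_{z(N)}(A)\ge\min(\theta,\mu(A))-4\varepsilon$$
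*whenever $n\ge n_0(N,\varepsilon,\theta)$ and $\ell$ is sufficiently large.*

*Proof.* We define $1=z_0>z_1>\dots$ below, with each $z_{i+1}$ depending only on $z_i,N,\varepsilon,\theta$. Let $z(N)$ be the term of index $\lceil\varepsilon^{-2}\rceil$. Among the terms up to that index, some consecutive pair $z=z_i$, $z'=z_{i+1}$ satisfies $r_{z'}(A)-r_z(A)\le\varepsilon^2$. By monotonicity it suffices to bound $r_{z'}(A)$, and we may assume $r_{z'}(A)<\mu(A)-3\varepsilon$.

Put $X=M_{z'}(A,S)$ and $Y=M_z(A,S)$, so that $X\le Y$. By (8), $\mathbb EX>3\varepsilon$ and $\mathbb E(Y-X)\le\varepsilon^2$.

*Deleting a bounded set.* Let $J$ consist of $0$ and the points whose influence on $Y$ is at least the constant $c$ of Lemma 9, applied with accuracy $\varepsilon^2$. By (9), $|J|$ is bounded in terms of $z,\varepsilon,\theta$.

The maps $(t,s)\mapsto(t,as)$ with $a\in U$ preserve both $Y$ and the law of $S$. Every point with $s\ne0$ therefore shares its influence with at least $(\ell-1)/d$ points. By (9), this forces $J\subset\mathbb Z_n\times\{0\}$ for large $\ell$.

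Let $Z=\mathbb E[Y\mid S\cap J]$. Then $\mathbb EZ>3\varepsilon$ and $\mathbb E|X-Z|\le2\varepsilon^2$. So some $T\subset J$ satisfies
$$Z(T)-\varepsilon^{-1}\,\mathbb E\big[|X-Z|\ \big|\ S\cap J=T\big]\ge\varepsilon .$$
Given $S\cap J=T$, Markov's inequality shows that $X\ge Z(T)/2\ge\varepsilon/2$ with probability at least $1-2\varepsilon$. Deleting $T$ can only increase $M_{z'}$, and $S\setminus J$ is independent of $S\cap J$. Hence
$$\mathbb P\big(M_{z'}(A,S\setminus J)\ge\varepsilon/2\big)\ge1-2\varepsilon.\tag{12}$$

*Restoring the deleted points.* Write $e(t)=e^{2\pi it/n}$. For each $(t,0)\in J\setminus0$, choose $\alpha_t$ that satisfies (11) with $\varepsilon'=\varepsilon2^{-|J|}/|J|$ and has $|e(\alpha_tt)-1|\ge c'$. Such a choice exists for some $c'=c'(N,\varepsilon')>0$, because $\alpha\mapsto\alpha t$ is a bijection of $\mathbb Z_n$. Define
$$\varphi(t',s')=\prod_{(t,0)\in J\setminus0}\frac{e(\alpha_tt')-e(\alpha_tt)}{1-e(\alpha_tt)} .$$
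Then $\varphi(0)=1$ and $\varphi$ vanishes on $J\setminus0$. Also $|\varphi|\le C_1$ for a constant $C_1=C_1(z,N,\varepsilon,\theta)$.

Multiplication by $\varphi$ maps functions with spectrum in $A$ to functions with spectrum in $A^+$, the union of the translates of $A$ by the subset sums of the $(\alpha_t,0)$. By (11), $\mu(A^+\setminus A)\le\varepsilon$.

If $f$ is feasible in the definition of $M_{z'}(A,S\setminus J)$, then $\varphi f/C_1$ is feasible for $M_{z'}(A^+,S\setminus0)$. By (12), the latter is at least $\varepsilon/(2C_1^2)$ with probability at least $1-2\varepsilon$.

The constant $C_1$ does not depend on $z'$. We may therefore define the sequence by
$$z'=\min\big(z/2,\ \varepsilon^2/(2C_1^2)\big).$$
The second identity in (8) then gives $r_{z'}(A^+)\ge\theta(1-2\varepsilon)(1-\varepsilon)\ge\theta-3\varepsilon$. By (7), $r_{z'}(A)\ge\theta-4\varepsilon$. ∎

### 7.5 Completion of the Proof

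The function $z(N)$ does not depend on $\gamma(\cdot)$. So we can choose $\gamma(N)$ small enough that Lemma 10 applies at $z(N)$ with coefficient bound $2\gamma(N)$. Lemmas 10 and 11, together with (7) and (10), give
$$r_{z_*}(E)\ge\min(\theta,\mu(E))-7\varepsilon,\qquad z_*=\min_{N\le N_0}z(N),$$
for all large primes $n$ and all $E\subset\mathbb Z_n$.

By the bounded differences inequality, with high probability $\operatorname{tr}K(K+z_*)^{-1}$ is within $\varepsilon n$ of its mean. Eigenvalues of $K$ below $\varepsilon z_*$ contribute at most $\varepsilon n$ to this trace, and each other eigenvalue contributes at most one. Proposition 4 follows with $\varepsilon\le\kappa/9$ and $\lambda=\sqrt{\varepsilon z_*}$. ∎
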